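# SPARSE RECOVERY FROM ARBITRARY FOURIER AND COSINE COEFFICIENTS OF PRIME POWER PERIOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ be a prime power, such as a power of two, and let $\Omega$ be any set of frequencies. This paper finds exactly the pairs $(s,e)$ for which every $s$-sparse vector in $\mathbb{C}^N$ is determined by its discrete Fourier coefficients on $\Omega$ when $e$ of them may be wrong. In every such case a deterministic polynomial-time algorithm recovers the vector, provided the other coefficients are known to polynomially many bits. For the discrete cosine transform of prime power period $2N-1$, the sets of $2s$ coefficients that can replace the first $2s$ are characterized, and each of them admits such an algorithm. For arbitrary sets of coefficients of this transform, or of the DCT-II of length a power of two, recovery is achieved within a factor of two of the uniqueness threshold in both $s$ and $e$, when $4s\le N$.

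2020 *Mathematics Subject Classification.* 94A12, 42A99, 94B35.

*Key words and phrases.* sparse recovery, discrete Fourier transform, discrete cosine transform, Prony's method, uncertainty principle.

## 1. Introduction

The subject of this paper is the recovery of a sparse vector from a set of transform coefficients that one is not free to choose, and some of which may be wrong. The notation follows [2] and [7]. Write $[N]=\{0,1,\dots,N-1\}$, identified with $\mathbb{Z}_N$ when convenient. The number of nonzero entries of $x$ is $\|x\|_0$, and $x$ is *$s$-sparse* if $\|x\|_0\le s$. For $j\in[N]$, the discrete Fourier transform (DFT) of $x\in\mathbb{C}^N$ and the discrete cosine transform (DCT) of $x\in\mathbb{R}^N$ are, respectively,

$$\hat x(j)=\sum_{k=0}^{N-1}x(k)\exp\Big(-\frac{2\pi ijk}{N}\Big),\qquad \hat x(j)=x(0)+2\sum_{k=1}^{N-1}x(k)\cos\Big(\frac{2\pi jk}{2N-1}\Big).$$

Their *periods* are $N$ and $2N-1$.

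Prony's method recovers an $s$-sparse vector from its first $2s$ Fourier coefficients [7, Theorem 2.15]. Barros and Johnson [2] proved the corresponding statement for the DCT. Both arguments work for every $N$, but both need consecutive frequencies. Many other sets of $2s$ frequencies are known to carry enough information.

**Theorem 1** (See [1, Theorem 9] and [19, Theorem 4]). *Let $N$ be a prime power and let $\Omega\subseteq[N]$ have $2s$ elements. Every $s$-sparse vector is determined by its Fourier coefficients on $\Omega$ if and only if, for each divisor $q$ of $N$, the numbers of elements of $\Omega$ in any two residue classes modulo $q$ differ by at most one.*

For prime $N$ the condition always holds. This is Chebotarev's theorem, which underlies [23] and [3, Theorem 1.1]. These results give no way to find the vector other than a search through the possible supports. The purpose of this paper is to remove the search, for sets $\Omega$ of every size and in the presence of gross errors.

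Let $A$ consist of the rows of the transform indexed by $\Omega\subseteq[N]$. The data are a vector $y\in\mathbb{Q}(i)^\Omega$ and a rational number $\eta>0$ such that

$$\|y-Ax-g\|_\infty\le\eta,\qquad \|x\|_0\le s,\qquad \|g\|_0\le e. \tag{1}$$

The nonzero entries of $x$ and of the error vector $g$ are arbitrary. Call $\Omega$ *$(s,e)$-determining* if $Ax+g$ always determines $x$. By taking differences, this is equivalent to

$$\|Az\|_0>2e\quad\text{for every nonzero $2s$-sparse vector } z. \tag{2}$$

The phrase *efficient $(s,e)$-recovery* will refer to a deterministic algorithm, the same for all admissible $N,\Omega,s,e$, that runs in time polynomial in $N$ and the bit length of $(y,\eta)$. Whenever (1) holds, it must return a vector $x'$ with

$$\operatorname{supp}(x')\subseteq\operatorname{supp}(x),\qquad \|x'-x\|_\infty\le 2^{N^C}\eta, \tag{3}$$

where $C$ is an absolute constant. Thus $B+N^C$ correct bits of data give $B$ correct bits of $x$. An exponential factor in (3) is unavoidable, even for the first $2s$ coefficients (see Section 5).

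The main result, Theorem 11, states that *for the DFT of prime power length, every $(s,e)$-determining set admits efficient $(s,e)$-recovery*. It also identifies these sets through an exact formula for the minimum of $\|Az\|_0$ in (2). When $N$ and $s$ are powers of two, the answer is especially simple: recovery is possible if and only if each residue class modulo $2s$ contains at least $2e+1$ elements of $\Omega$. In that case Dirac combs are the only obstruction, to uniqueness and to efficient recovery alike.

Two results for the DCT follow, both for prime power period. Theorem 14 characterizes the sets of $2s$ coefficients that determine all $s$-sparse vectors, and gives efficient recovery for each of them. Theorem 15 shows that, for $4s\le N$, every $(2s,2e)$-determining set admits efficient $(s,e)$-recovery. It also applies to the DCT-II of length a power of two. Nothing is claimed for periods with two distinct prime factors, and the algorithms are not proposed as practical numerical methods.

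The closest earlier work is as follows. On uniqueness, Delvaux and Van Barel [4] treated the uncertainty principle for prime power length with $\Omega=[N]$. Osgood, Siripuram and Wu [19] derived uncertainty inequalities from maximal subsets satisfying the condition of Theorem 1. Garcia, Karaali and Katz [10] proved Chebotarev's theorem for cosine matrices of prime period. On algorithms, Dragotti and Lu [5] handle $\Omega=[N]$ and $se<N/2$ by locating $2s$ consecutive correct coefficients. The interpolation algorithms of [12, 13] use on the order of $se$ structured samples. Lattice reduction has been applied to signals with integer or similarly restricted entries [9, 17], while the entries here are unrestricted.

Several ideas in the proofs are borrowed. Reduction modulo $1-\zeta$, for a root of unity $\zeta$, is the standard route to Chebotarev's theorem [8, 23]. The codes that result are punctured versions of those in [18]. Their decoder uses generalized minimum distance decoding [6, 22], applied recursively as in [15]. Digit-by-digit decoding and linear recurrences modulo prime powers appear in [11, 20].

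Section 2 reduces the two transforms modulo a prime. Section 3 proves the exact uncertainty principle and decodes the reduced problem. Section 4 lifts this decoder, first to algebraic data and then to data of the form (1). The recovery theorems are proven in Sections 5 and 6.

## 2. The Transforms Modulo a Prime

Suppose that the period is $M=p^h$, where $p$ is prime and $h\ge1$. Put

$$\zeta=\exp(-2\pi i/M),\qquad K=\mathbb{Q}(\zeta),\qquad R=\mathbb{Z}[\zeta],\qquad \varpi=1-\zeta.$$

The degree $D$ of $K$ is less than $2N$. The ideal $\varpi R$ is prime, contains $p$, and has residue field $\mathbb{F}_p$. Let $v$ be the associated valuation, with $v(\varpi)=1$, and let $O=\{\alpha\in K:v(\alpha)\ge0\}$. Congruences modulo powers of $\varpi$ are understood in $O$.

Both transforms can be written in the form

$$A_{jk}=\varphi_j(t_k),\qquad \varphi_j(t)=\sum_{n<N}b_n(j)t^n\in\mathbb{Z}[t],$$

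with distinct nodes $t_0,\dots,t_{N-1}\in\varpi R$.

- For the DFT, $t_k=\zeta^k-1$ and $\varphi_j(t)=(1+t)^j$, so that $b_n(j)=\binom jn$.
- For the DCT, $t_k=\zeta^k+\zeta^{-k}-2$, and $\varphi_j$ is the polynomial with $\varphi_j(2\cos\theta-2)=2\cos j\theta$. This doubles the column $k=0$, which is harmless and will be ignored.

The *moments* of $x$ are $u_n=\sum_kx(k)t_k^n$ for $n\ge0$. In terms of them,

$$(Ax)(j)=\sum_{n<N}b_n(j)u_n. \tag{4}$$

A monic polynomial $P=\sum_\nu P_\nu t^\nu\in R[t]$ of degree $n$ is *distinguished* if $P\equiv t^n \pmod\varpi$. It *annihilates* a sequence $u$ if $\sum_\nu P_\nu u_{l+\nu}=0$ for all $l\ge0$. The moments of an $n$-sparse vector with support $S$ are annihilated by the distinguished polynomial $t^{n-|S|}\prod_{k\in S}(t-t_k)$.

**Lemma 2.** *Suppose that a sequence $u$ in $K$ is annihilated by a distinguished polynomial of degree $n$, and that $u_0,\dots,u_{n-1}\in\varpi^rO$. Then $u_l\in\varpi^{r+1}O$ for all $l\ge n$.*

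*Proof.* Each such $u_l$ is a combination of the preceding $n$ terms with coefficients in $\varpi R$. Use induction on $l$. ☐

The later terms of (4) are therefore negligible modulo $\varpi$. For $1\le n\le N$, the first $n$ terms define a linear map

$$B_n:\mathbb{F}_p^n\to\mathbb{F}_p^\Omega,\qquad (B_nc)(j)=\sum_{l<n}b_l(j)c_l.$$

**Corollary 3.** *If $\|B_nc\|_0\ge d$ for all $c\ne0$, then $\|Ax\|_0\ge d$ for every nonzero $n$-sparse $x\in\mathbb{C}^N$.*

*Proof.* A submatrix of $A$ has the same rank over $K$ as over $\mathbb{C}$, so it suffices to consider $x\in K^N$. By the Vandermonde determinant, $u_0,\dots,u_{n-1}$ are not all zero. Scale $x$ so that their least valuation is $0$, and let $c\neq0$ be their reduction modulo $\varpi$. By Lemma 2 and (4), $Ax$ reduces to $B_nc$. Hence $\|Ax\|_0\ge\|B_nc\|_0$. ☐

Some size estimates will also be needed. Elements of $R$ are stored by their coordinates in the basis $1,\zeta,\dots,\zeta^{D-1}$. Let $|\alpha|_1$ be the sum of the absolute values of these coordinates, and extend this notation to vectors by summation. Then $|\alpha\beta|_1\le M|\alpha|_1|\beta|_1$, and every conjugate of $\alpha$ has modulus at most $|\alpha|_1$. The norm of a nonzero $\alpha\in R$ is a nonzero integer divisible by $p^{v(\alpha)}$, so

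$$|\alpha|\ge|\alpha|_1^{\,1-D},\qquad v(\alpha)\le D\log_2|\alpha|_1. \tag{5}$$

Call a quantity *moderate* if it is at most $2^{N^c}$ for an absolute constant $c$. Consider a square matrix over $R$ of order at most $N$ whose entries have moderate $|\cdot|_1$. Its minors also have moderate $|\cdot|_1$. If it is invertible, then (5) and Cramer's rule show that the entries of its inverse have moderate modulus.

Finally, linear algebra over $K$ takes polynomial time, since it reduces to linear algebra over $\mathbb{Q}$. Systems of linear equations over $\mathbb{Z}$ can also be solved in polynomial time [14].

## 3. An Uncertainty Principle for Arbitrary Frequency Sets

This section concerns the DFT of length $N=p^h$. For $\Omega\subseteq[N]$ and $a\in[p]$, put

$$\Omega_a=\{j'\in[N/p]:a+pj'\in\Omega\}.$$

Define integers $\delta_\ell(\Omega)$, for $\ell\in[N]$, by recursion on $N$. If $N=1$, let $\delta_0(\Omega)=|\Omega|$. If $N>1$, write $\ell=\ell_0+p\ell'$ with $\ell_0\in[p]$, and let

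$$\delta_\ell(\Omega)=\text{the sum of the $p-\ell_0$ smallest of the numbers }\ \delta_{\ell'}(\Omega_0),\dots,\delta_{\ell'}(\Omega_{p-1}).$$

Finally, for $1\le n\le N$, set

$$d_n(\Omega)=\min_{\ell<n}\delta_\ell(\Omega).$$

The recursion tree has fewer than $2N$ nodes, so all these numbers can be computed in polynomial time.

Every function $f:[N]\to\mathbb{F}_p$ has a unique expansion $f(j)=\sum_{n<N}c_n(f)\binom jn$. Its *degree* is the largest $n$ with $c_n(f)\ne0$. The vectors $B_nc$ are the restrictions to $\Omega$ of the functions of degree less than $n$.

Suppose that $N>1$ and that $f$ has degree at most $\ell=\ell_0+p\ell'$. Lucas' theorem gives

$$\binom{a+pj'}{n_0+pn'}\equiv\binom a{n_0}\binom{j'}{n'}\pmod p\qquad(a,n_0\in[p]).$$

Hence each function $f_a(j')=f(a+pj')$ has degree at most $\ell'$, and

$$c_{\ell'}(f_a)=Q_f(a),\qquad\text{where}\quad Q_f(a)=\sum_{n_0\le\ell_0}c_{n_0+p\ell'}(f)\binom a{n_0}. \tag{6}$$

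Here $Q_f$ is an ordinary polynomial over $\mathbb{F}_p$ of degree at most $\ell_0$. Its coefficient of $\binom a{\ell_0}$ is $c_\ell(f)$.

**Lemma 4.** *A function of degree exactly $\ell$ is nonzero at no fewer than $\delta_\ell(\Omega)$ points of $\Omega$.*

*Proof.* This is clear for $N=1$. For $N>1$, the polynomial $Q_f$ is nonzero at $p-\ell_0$ or more points $a$. At each of them $f_a$ has degree exactly $\ell'$, and induction applies to $f_a$ and $\Omega_a$. ☐

The next lemma shows that nothing was lost by reducing modulo $\varpi$.

**Lemma 5.** *For each $\ell\in[N]$ there is a set $S_\ell\subseteq[N]$ of $\ell+1$ elements with the following property. For every $\Omega\subseteq[N]$, some nonzero $x$ supported in $S_\ell$ has at most $\delta_\ell(\Omega)$ nonzero Fourier coefficients in $\Omega$.*

*Proof.* The case $N=1$ is trivial. Let $N>1$, and let $S'\subseteq[N/p]$ be the set given by induction for $\ell'$. The set

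$$\tilde S=\{k+bN/p:k\in S',\ b\in[p]\}$$

has $p(\ell'+1)$ elements. Remove any $p-\ell_0-1$ of them, and let $S_\ell$ consist of the remaining $\ell+1$.

Given $\Omega$, choose $p-\ell_0$ residues $a$ for which $\delta_{\ell'}(\Omega_a)$ is smallest. For each of them, let $x_a$ be the vector supported in $S'$ that induction provides for $\Omega_a$, and put

$$G_a(j)=\frac1p\sum_{b\in[p]}\sum_{k\in S'}x_a(k)\,\zeta^{(j-a)(k+bN/p)}.$$

This is the DFT of a vector supported in $\tilde S$. It vanishes unless $j\equiv a\pmod p$, and $G_a(a+pj')=\hat x_a(j')$. The functions $G_a$ are nonzero and have disjoint supports, so they span a space of dimension $p-\ell_0$. Some nonzero member of this space is therefore the DFT of a vector that vanishes at the $p-\ell_0-1$ removed positions. It is nonzero at no more than $\sum_a\delta_{\ell'}(\Omega_a)=\delta_\ell(\Omega)$ points of $\Omega$. ☐

**Theorem 6.** *Let $N$ be a prime power, $\Omega\subseteq[N]$ and $1\le n\le N$. Then*

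$$\min\big\{|\Omega\cap\operatorname{supp}(\hat x)|:x\in\mathbb{C}^N,\ 0<\|x\|_0\le n\big\}=d_n(\Omega).$$

*Proof.* Lemma 4 and Corollary 3 give the lower bound, and Lemma 5 gives the upper bound. ☐

In particular, the least size of a linearly dependent set of columns of $A$, if there is one, is the least $n$ with $d_n(\Omega)=0$.

It remains to decode the reduced problem. For $\rho:\Omega\to\mathbb{F}_p$, let $\Delta(f,\rho)$ be the number of points of $\Omega$ at which $f$ and $\rho$ differ. Classical Reed–Solomon decoding [21] will be used in the following form. Given values at the points of $I\subseteq\mathbb{F}_p$, one can find in polynomial time the polynomial of degree at most $\ell_0$, if there is one, for which the number of agreements exceeds the number of disagreements by more than $\ell_0$.

**Lemma 7.** *Given $\ell$, $\Omega$ and $\rho$, one can compute, in time polynomial in $N$, an element $\lambda\in\mathbb{F}_p$ and an integer $0\le\omega\le\delta_\ell(\Omega)$ such that every $f$ of degree at most $\ell$ satisfies*

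$$2\Delta(f,\rho)\ge\begin{cases}\delta_\ell(\Omega)-\omega&\text{if }c_\ell(f)=\lambda,\\ \delta_\ell(\Omega)+\omega&\text{if }c_\ell(f)\ne\lambda.\end{cases}$$

*Proof.* If $N=1$, take $(\lambda,\omega)=(0,0)$ when $\Omega$ is empty and $(\rho(0),1)$ otherwise.

Let $N>1$. Write $\delta=\delta_\ell(\Omega)$ and $\delta^a=\delta_{\ell'}(\Omega_a)$. Compute recursively a pair $(\lambda_a,\omega_a)$ for $\ell'$, $\Omega_a$ and the function $j'\mapsto\rho(a+pj')$. For a polynomial $Q$ of degree at most $\ell_0$, put $\sigma_a(Q)=1$ if $Q(a)=\lambda_a$ and $\sigma_a(Q)=-1$ otherwise. Define

$$\operatorname{cost}(Q)=\sum_{a\in[p]}\big(\delta^a-\sigma_a(Q)\,\omega_a\big).$$

Every term is nonnegative. By (6) and induction, $2\Delta(f,\rho)\ge\operatorname{cost}(Q_f)$.

Distinct polynomials $Q,Q'$ differ at $p-\ell_0$ or more points, and at each such point $\sigma_a(Q)+\sigma_a(Q')\le0$. Consequently,

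$$\operatorname{cost}(Q)+\operatorname{cost}(Q')\ge2\delta. \tag{7}$$

If no polynomial has cost less than $\delta$, return $(0,0)$. Otherwise there is exactly one such polynomial $Q^*$. Return its coefficient of $\binom a{\ell_0}$ as $\lambda$, together with $\omega=\delta-\operatorname{cost}(Q^*)$. By (7), every other polynomial has cost at least $\delta+\omega$. The required inequalities follow in both cases.

To find $Q^*$ when it exists, note that $\sum_a\delta^a-\delta$ is the sum of the $\ell_0$ largest $\delta^a$. This is at least the sum of the $\ell_0$ largest $\omega_a$. With $I_\tau=\{a:\omega_a\ge\tau\}$, the inequality $\operatorname{cost}(Q^*)<\delta$ therefore gives

$$\sum_{\tau\ge1}\ \sum_{a\in I_\tau}\sigma_a(Q^*)=\sum_a\sigma_a(Q^*)\,\omega_a>\sum_{\tau\ge1}\min(\ell_0,|I_\tau|).$$

For some $\tau$ the inner sum on the left exceeds $\min(\ell_0,|I_\tau|)$. It cannot exceed $|I_\tau|$, so it exceeds $\ell_0$. Reed–Solomon decoding of the values $\lambda_a$, $a\in I_\tau$, then produces $Q^*$. It suffices to try every $\tau\le N$ and compute the cost of each candidate. ☐

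**Corollary 8.** *If $d_n(\Omega)>2e$, then $c\in\mathbb{F}_p^n$ can be computed in polynomial time from any word that differs from $B_nc$ in at most $e$ places.*

*Proof.* Apply Lemma 7 with $\ell=n-1$. Since $2e<\delta_\ell(\Omega)$, it returns $\lambda=c_{n-1}$. Subtract $c_{n-1}\binom j{n-1}$ from the word and continue with $\ell=n-2,\dots,0$. ☐

## 4. Lifting to Characteristic Zero

In this section $A$ may come from either transform, with prime power period, and $2\le2s\le N$. The following hypothesis is assumed throughout.

**(H)** *One has $\|B_{2s}c\|_0>2e$ for all $c\ne0$, and $c$ can be computed in time polynomial in $N$ from any word that differs from $B_{2s}c$ in at most $e$ places.*

Let $F=[A\ \ I]$, so that $Ax+g=Fz$ with $z=(x,g)$. Write $F_T$ for the submatrix with columns in $T$. By Corollary 3, $F_T$ has independent columns whenever $T$ consists of at most $s$ columns of $A$ and at most $e$ columns of $I$.

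The nodes $t_k/\varpi$ have at most $p$ different residues, so for $h>1$ a single reduction modulo $\varpi$ cannot distinguish them. The algorithm below instead refines the moments, and identifies the support only at the end. At each stage, Prony's recurrence predicts the later moments to one more digit than is known for the first $2s$. This makes it possible to decode the next digit of the first $2s$.

**Proposition 9.** *Assume (H). Let $w=Ax+g\in R^\Omega$, where $x\in K^N$ is $s$-sparse and $g\in K^\Omega$ is $e$-sparse. Then the supports of $x$ and $g$ can be computed from $w$ in time polynomial in $N$ and the bit length of $w$.*

*Proof.* Let $u$ be the moment sequence of $x$, and let $P$ be a distinguished polynomial of degree $s$ that annihilates it.

First, $u$ and $g$ have entries in $O$. To see this, let $\mu$ be the least valuation among $u_0,\dots,u_{2s-1}$ and the entries of $g$, and suppose that $\mu<0$. Multiply $w=Ax+g$ by $\varpi^{-\mu}$ and reduce modulo $\varpi$. By Lemma 2, the result is $0=B_{2s}c+\varepsilon$, where $(c,\varepsilon)\ne0$ and $\|\varepsilon\|_0\le e$. This contradicts (H). So $\mu\ge0$, and Lemma 2 takes care of the later moments.

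At the start of stage $r$, the algorithm holds $a_0,\dots,a_{2s-1}\in R$ and $\gamma\in R^\Omega$ such that

$$a_n\equiv u_n,\qquad \gamma\equiv g\pmod{\varpi^r},\qquad\operatorname{supp}(\gamma)\subseteq\operatorname{supp}(g). \tag{8}$$

For $r=0$ these are all taken to be zero. Stage $r$ has three steps.

*Step 1.* Find a distinguished polynomial $P'$ of degree $s$ with

$$\sum_{\nu=0}^sP'_\nu a_{l+\nu}\equiv0\pmod{\varpi^r},\qquad0\le l<s.$$

A solution exists, namely $P$. Write the lower coefficients of $P'$ as multiples of $\varpi$, and each left side as a multiple of $\varpi^r$. In coordinates, the problem becomes a linear system over $\mathbb{Z}$.

*Step 2.* Let $u'$ be the sequence that begins with $a_0,\dots,a_{s-1}$ and is annihilated by $P'$. Compute its first $N$ terms. Step 1 and induction on $n$ give $u'_n\equiv a_n\equiv u_n\pmod{\varpi^r}$ for $n<2s$. The difference $u-u'$ is annihilated by the distinguished polynomial $PP'$, which has degree $2s$. By Lemma 2,

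$$u'_n\equiv u_n\pmod{\varpi^{r+1}}\qquad\text{for all }n\ge2s. \tag{9}$$

*Step 3.* By (4) and (9),

$$w(j)-\gamma(j)-\sum_{n<N}b_n(j)u'_n\equiv\sum_{n<2s}b_n(j)(u_n-u'_n)+(g-\gamma)(j)\pmod{\varpi^{r+1}}.$$

The left side is known. Dividing it by $\varpi^r$ and reducing modulo $\varpi$ gives the word $B_{2s}c+\varepsilon$, where $c_n$ is the reduction of $\varpi^{-r}(u_n-u_n')$ and $\varepsilon$ is the reduction of $\varpi^{-r}(g-\gamma)$. Since $\operatorname{supp}(\varepsilon)\subseteq\operatorname{supp}(g)$, hypothesis (H) yields $c$, and hence $\varepsilon$. Represent their entries by integers in $[p]$. Replace $a_n$ by $u_n'+\varpi^rc_n$ and $\gamma$ by $\gamma+\varpi^r\varepsilon$, and reduce all coordinates modulo $p^{r+1}$. Now (8) holds for $r+1$.

Stage $r$ takes time polynomial in $N$, $r$ and the bit length of $w$. When it ends, $g$ and $u_0,\dots,u_{N-1}$ are known modulo $\varpi^{r+1}$. Put

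$$\Lambda_k(t)=\prod_{k'\ne k}(t-t_{k'})=\sum_{n<N}\Lambda_{k,n}t^n.$$

Then $x(k)\Lambda_k(t_k)=\sum_n\Lambda_{k,n}u_n$ is also known modulo $\varpi^{r+1}$.

Let $T$ be the support of $z=(x,g)$. Since $F_T$ has independent columns, Cramer's rule expresses each nonzero entry of $z$ as a quotient of two minors of $[F_T\ \ w]$. By (5), the valuations of these entries, and of the nonzero numbers $x(k)\Lambda_k(t_k)$, are bounded by a fixed polynomial in $N$ and the bit length of $w$. Once $r$ exceeds this bound, $x(k)\Lambda_k(t_k)$ or $g(j)$ vanishes modulo $\varpi^{r+1}$ only if it is zero. This identifies both supports. ☐

Proposition 9 needs exact algebraic data, which a complex vector $x$ does not provide. The remedy is to find the small approximate relations over $R$ among the entries of $y$. They cut out a subspace of $K^\Omega$ to which Proposition 9 applies.

The algorithm of Lenstra, Lenstra and Lovász [16] will be used. From a basis of an integer lattice of rank $d$, it computes in polynomial time a basis $\mathbf v_1,\dots,\mathbf v_d$ whose Gram–Schmidt vectors satisfy

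$$\|\mathbf v_a\|_2\le2^{(b-1)/2}\|\mathbf v_b^*\|_2\qquad(a\le b). \tag{10}$$

**Proposition 10.** *If (H) holds, then $\Omega$ admits efficient $(s,e)$-recovery.*

*Proof.* Let $z=(x,g)$ satisfy (1), and let $T$ be its support. For $\lambda\in K^\Omega$, write $\lambda\cdot y=\sum_j\lambda(j)y(j)$.

Compute Gaussian integers $\theta_{j,n}$ within distance $1$ of $\zeta^ny(j)/\eta$, for $j\in\Omega$ and $n<D$. For $\lambda\in R^\Omega$ with coordinates $\lambda_{j,n}$, put $\Theta(\lambda)=\sum\lambda_{j,n}\theta_{j,n}$. Then

$$|\Theta(\lambda)-\lambda\cdot y/\eta|\le|\lambda|_1. \tag{11}$$

The vectors

$$\Phi(\lambda)=\big((\lambda_{j,n})_{j,n},\ \operatorname{Re}\Theta(\lambda),\ \operatorname{Im}\Theta(\lambda)\big)$$

form an integer lattice of rank $d=D|\Omega|\le2N^2$.

By Cramer's rule, the $K$-space $\{\lambda:\lambda^{\mathsf T}F_T=0\}$ has a spanning set $\mathcal L$ of vectors whose nonzero entries are, up to sign, minors of $F$ or $1$. Thus $|\lambda|_1\le\beta$ for $\lambda\in\mathcal L$, where $\beta$ is moderate and depends only on $N$. For such $\lambda$,

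$$|\lambda\cdot y|=|\lambda\cdot(y-Fz)|\le\beta\eta,$$

so (11) gives $\|\Phi(\lambda)\|_2\le3\beta$.

Compute a basis $\mathbf v_a=\Phi(\lambda_a)$ satisfying (10). Let $b$ be the last index with $\|\mathbf v_b^*\|_2\le3\beta$, or $b=0$ if there is none. A lattice vector whose last nonzero coefficient in this basis has index $a$ has length at least $\|\mathbf v_a^*\|_2$. Hence every member of $\mathcal L$ is an integer combination of $\lambda_1,\dots,\lambda_b$. It follows that

$$W=\{w\in K^\Omega:\lambda_a\cdot w=0\text{ for }1\le a\le b\}$$

is contained in the column space of $F_T$ over $K$.

Compute a basis of $W$ with entries in $R$. Proposition 9 applies to each of its members. Let $T'\subseteq T$ be the union of the supports that it returns. Then $W$ lies in the column space of $F_{T'}$. Choose a set $J$ of rows for which $F_{J,T'}$ is square and invertible. Let $z'$ be supported in $T'$ and agree there with $F_{J,T'}^{-1}y_J$, rounded to within $\eta$. The output $x'$ is the part of $z'$ that corresponds to the columns of $A$. For the DCT, take its real part. All of this takes polynomial time, and $\operatorname{supp}(x')\subseteq\operatorname{supp}(x)$.

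It remains to bound the error. By (10) and (11), both $|\lambda_a|_1$ and $|\lambda_a\cdot y|/\eta$ are moderate for $a\le b$. Let the rows of $L$ be a maximal $K$-independent subfamily of $\lambda_1,\dots,\lambda_b$. Inverting a nonsingular square submatrix of $L$ of maximal order gives a vector $y^*$ with $Ly^*=0$ and $\|y-y^*\|_\infty/\eta$ moderate. This $y^*$ lies in the complex span of $W$, so $y^*=Fz^*$ with $z^*$ supported in $T'$.

Now $z-z^*$ is supported in $T$, and $\|F(z-z^*)\|_\infty/\eta$ is moderate. Since $F_T$ has an invertible submatrix of order $|T|$, the quantity $\|z-z^*\|_\infty/\eta$ is moderate. Finally, $z^*$ agrees on $T'$ with $F_{J,T'}^{-1}y_J^*$, so $\|z^*-z'\|_\infty/\eta$ is moderate as well. This proves (3). ☐

## 5. Sparse Recovery via the Discrete Fourier Transform

The preceding results combine to give the main theorem.

**Theorem 11.** *Let $N$ be a prime power, $\Omega\subseteq[N]$, $2\le2s\le N$ and $e\ge0$. For the DFT, the following are equivalent:*

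(a) *$\Omega$ is $(s,e)$-determining;*

(b) *$d_{2s}(\Omega)>2e$.*

*Whenever they hold, $\Omega$ admits efficient $(s,e)$-recovery.*

*Proof.* The equivalence follows from (2) and Theorem 6. If (b) holds, then Lemma 4 and Corollary 8 establish (H), and Proposition 10 applies. ☐

For prime $N$, condition (b) reduces to $|\Omega|\ge2s+2e$. For powers of two it can be made equally explicit when $s$ is also a power of two.

**Corollary 12.** *Let $N$ and $s$ be powers of two with $2s\le N$. If every residue class modulo $2s$ contains at least $2e+1$ elements of $\Omega$, then $\Omega$ admits efficient $(s,e)$-recovery. Otherwise $\Omega$ is not $(s,e)$-determining.*

*Proof.* For fixed $\ell'$, the number $\delta_{\ell_0+p\ell'}(\Omega)$ is smallest when $\ell_0=p-1$. Hence $d_{pn}(\Omega)=\min_ad_n(\Omega_a)$. Also $d_1(\Omega)=|\Omega|$. By induction, $d_{2s}(\Omega)$ is the least number of elements of $\Omega$ in a residue class modulo $2s$. ☐

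With $e=0$, the corollary covers all $(N/2s)^{2s}$ complete residue systems modulo $2s$. At most $N^2$ of them are arithmetic progressions in $\mathbb{Z}_N$, the sets to which Prony's method applies directly. It also covers random sampling. A set of $m$ independent uniform frequencies misses some residue class with probability at most $2s\exp(-m/2s)$. Thus $O(s\log 2s)$ random coefficients suffice, however large the power of two $N$ may be.

The factor in (3) cannot be made subexponential. Take $N\ge26$, $s=\lfloor N/26\rfloor$ and $\Omega=[2s]$, and let $z$ be the coefficient vector of the polynomial $(1-t)^{2s-1}$. Then $z$ is $2s$-sparse and $\|z\|_\infty\ge1$, while

$$|\hat z(j)|=|1-\zeta^j|^{2s-1}\le(4\pi s/N)^{2s-1}\le2^{1-2s}\qquad(j\in\Omega).$$

Writing $z$ as a difference of two $s$-sparse vectors shows that every method must amplify the noise in (1) by a factor $2^{cN}$ on some input, for an absolute constant $c>0$ and all large $N$. No attempt has been made to optimize the exponent $C$.

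## 6. Sparse Recovery via the Discrete Cosine Transform

Now let $A$ come from the DCT, with period $M=2N-1=p^h$. For a divisor $q>1$ of $M$ and $0\le c\le(q-1)/2$, let $n_c$ be the number of $j\in\Omega$ with $j\equiv\pm c\pmod q$. For an integer $\tau\ge0$, define

$$\kappa_0(\tau)=\lceil\tau/2\rceil,\qquad \kappa_c(\tau)=\tau\quad(c\ne0).$$

Note that $\sum_c\kappa_c(\tau)=\lceil q\tau/2\rceil$. Call $\Omega$ *balanced* if, for every divisor $q>1$ of $M$, there is a $\tau$ such that

$$\kappa_c(\tau)\le n_c\le\kappa_c(\tau+1)\qquad\text{for all }c. \tag{12}$$

Every initial segment $[m]$ with $1\le m\le N$ is balanced. Indeed, for a suitable $\tau$, the $2m-1$ consecutive integers from $1-m$ to $m-1$ meet each residue class $\tau$ or $\tau+1$ times. These counts are $n_c$ for $c\neq0$ and $2n_0-1$ for $c=0$.

The following determinant plays the part taken by the double alternant in [2, Lemma 2].

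**Lemma 13.** *If $\Omega$ is balanced and $|\Omega|=m\ge1$, then $B_m$ is invertible.*

*Proof.* The polynomial $\varphi_j$ satisfies Chebyshev's equation in the form

$$(t^2+4t)\varphi_j''+(t+2)\varphi_j'=j^2\varphi_j,\qquad\varphi_j(0)=2.$$

Comparing coefficients gives

$$b_n(j)=\frac2{(2n)!}\prod_{\nu<n}(j^2-\nu^2).$$

Thus $\det(b_n(j))_{j\in\Omega,\,n<m}$ is a constant, depending only on $m$, times

$$V(\Omega)=\prod_{j<j'}(j'^2-j^2),$$

where the product runs over pairs in $\Omega$. For $\Omega=[m]$ the matrix is triangular with diagonal $2,1,\dots,1$. In general the determinant is therefore $2V(\Omega)/V([m])$.

Each factor $j'\pm j$ is positive and less than $M$. The exponent of $p$ in $V(\Omega)$ is thus the sum, over divisors $q>1$ of $M$, of the number of such factors divisible by $q$. That number is

$$2\binom{n_0}2+\sum_{c\ne0}\binom{n_c}2. \tag{13}$$

Assign prices $0,2,4,\dots$ to successive places in the class $c=0$, and prices $0,1,2,\dots$ to successive places in each other class. Then (13) is the total price of the first $n_c$ places in every class. Class $c$ has exactly $\kappa_c(\tau)$ places of price less than $\tau$. Under (12), all places of price less than $\tau$ are occupied, and no place of price greater than $\tau$ is. So (13) is the sum of the $m$ smallest prices, and it has the same value for $\Omega$ as for $[m]$. Since $p$ is odd, the determinant is not divisible by $p$. ☐

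**Theorem 14.** *Let $2N-1$ be a prime power and let $\Omega\subseteq[N]$ have $2s\ge2$ elements. The DCT coefficients on $\Omega$ determine every $s$-sparse vector in $\mathbb{R}^N$ if and only if $\Omega$ is balanced. In that case $\Omega$ admits efficient $(s,0)$-recovery.*

*Proof.* If $\Omega$ is balanced, Lemma 13 gives (H) with $e=0$. Uniqueness follows from Corollary 3, and efficient recovery from Proposition 10.

Conversely, suppose that for some $q$ no $\tau$ satisfies (12). Since $2s\le N=\lceil M/2\rceil$, there is an integer $0\le\tau<M/q$ with

$$\lceil q\tau/2\rceil\le2s\le\lceil q(\tau+1)/2\rceil.$$

Let $\sigma\in\{\tau,\tau+1\}$. As $M/q$ is odd, $\mathbb{Z}_{M/q}$ has a subset of $\sigma$ elements that is invariant under negation. Let $S\subseteq\mathbb{Z}_M$ be its preimage, and let $U$ be the span of the functions $j\mapsto\zeta^{jk}$, $k\in S$. The even functions in $U$ form a space $E_\sigma$ of dimension $\lceil q\sigma/2\rceil$. It is spanned by that many columns of the full DCT matrix.

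The set $S$ is invariant under adding $M/q$, so $U$ is closed under multiplication by functions of period $q$. It is therefore the direct sum of $q$ subspaces, one supported on each residue class modulo $q$. Each has dimension $\sigma$, because two of the exponentials are proportional on a class when their indices agree modulo $M/q$, and the $\sigma$ remaining ones are independent there. Negation interchanges the classes $c$ and $-c$. Hence $E_\sigma$ is a direct sum of spaces $E_{\sigma,c}$, supported on $j\equiv\pm c\pmod q$, of dimension $\sigma$ for $c\ne0$. By subtraction, $\dim E_{\sigma,0}=\lceil\sigma/2\rceil$. In all cases $\dim E_{\sigma,c}=\kappa_c(\sigma)$.

Since (12) fails, one of two things happens.

- If $n_c<\kappa_c(\tau)$ for some $c$, then a nonzero member of $E_{\tau,c}$ vanishes on $\Omega$. It is a combination of at most $2s$ columns.
- If $n_c>\kappa_c(\tau+1)$ for some $c$, then the restriction of $E_{\tau+1}$ to $\Omega$ has dimension less than $\sum_cn_c=2s$. Any $2s$ of its spanning columns are then dependent on $\Omega$.

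Either way, $A$ has at most $2s$ columns that are linearly dependent. Because $A$ is real, the dependence can be taken to be real, and (2) fails. ☐

The last theorem treats sets of arbitrary size, with errors. It also applies to the DCT-II, defined by

$$\hat x(j)=2\sum_{k=0}^{N-1}x(k)\cos\Big(\frac{\pi j(2k+1)}{2N}\Big),\qquad j\in[N],$$

whose period will be taken to be $M=2N$. Write $\Omega^\pm=\Omega\cup(-\Omega)\subseteq\mathbb{Z}_M$.

**Theorem 15.** *Consider either the DCT with $2N-1$ a prime power, or the DCT-II with $N$ a power of two. Let $\Omega\subseteq[N]$, $4\le4s\le N$ and $e\ge0$. If $d_{4s}(\Omega^\pm)>4e$, then $\Omega$ admits efficient $(s,e)$-recovery. This condition holds whenever $\Omega$ is $(2s,2e)$-determining.*

*Proof.* Let $\epsilon=0$ for the DCT and $\epsilon=1$ for the DCT-II. Call $X\in\mathbb{C}^M$ *symmetric* if $X(k)=X(-k-\epsilon)$ for all $k$. Each $x$ of length $N$ has a unique symmetric extension $X$, and the DFT of $X$ satisfies

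$$\hat X(j)=\exp(\pi i\epsilon j/M)\,\hat x(|j|),\qquad|j|<N. \tag{14}$$

If $x$ is $s$-sparse, then $X$ is $2s$-sparse. By (14), the data (1) provide $\hat X$ on $\Omega^\pm$ with at most $2e$ gross errors. After rounding, the remaining noise is at most $2\eta$. Theorem 11, applied with the parameters $M$, $2s$ and $2e$, proves the first assertion.

Now suppose that $d_{4s}(\Omega^\pm)\le4e$. By Theorem 6, some nonzero $4s$-sparse $X\in\mathbb{C}^M$ has at most $4e$ nonzero Fourier coefficients in $\Omega^\pm$. Put $Y(k)=X(k)+X(-k-\epsilon)$, unless this vanishes identically. In that case put $Y(k)=X(k+1)-X(k-1)$ instead.

In both cases $Y$ is symmetric and has at most $8s$ nonzero entries. It is also nonzero. Otherwise $X$ would have period $2$ and satisfy $X(k)=-X(-k-\epsilon)$, so all $M$ of its entries would have the same modulus. This is impossible for a nonzero $4s$-sparse vector, as $4s<M$.

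The restriction of $Y$ to $[N]$ is therefore nonzero and $4s$-sparse. Moreover, $\hat Y(j)\ne0$ forces $\hat X(j)\ne0$ or $\hat X(-j)\ne0$. By (14), the restriction has at most $4e$ nonzero cosine coefficients in $\Omega$. The same is true of its real and imaginary parts, one of which is nonzero. By (2), $\Omega$ is not $(2s,2e)$-determining. ☐
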